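# Fiber Matching: An Elementary Proof of Block-wise Identifiability for Prospective Forcing

Claude

*Autonomous unpublished manuscript*

## Abstract

A video generator trained to anticipate several future chunks is expected to learn the state of the process it imitates. Shen et al. (2026) confirm this for an idealized form of Prospective Forcing: the learned and true states differ by a fixed $C^3$ diffeomorphism. Their proof obtains a Borel correspondence from the Lusin–Souslin theorem and then smooths it chart by chart. We prove the same theorem without constructing that correspondence. Outside a null set, the two models agree on which pairs of observation windows share a state. We show that every such pair, exceptional or not, is a limit of pairs that share a state and avoid the null set. Continuity then gives agreement everywhere, and the diffeomorphism can be defined directly. The proof uses only basic integration theory and the inverse function theorem, and it treats all window lengths at once.

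## 1 Introduction

> *"Simplify, simplify."*
>
> — Henry David Thoreau, *Walden*

Identifiability asks whether a model that reproduces the observations must also recover their hidden state. Prospective Forcing (Shen et al., 2026) raises this question for autoregressive video diffusion, where prediction heads are trained to read future chunks from a shared representation. The main theorem of that work gives a positive answer when the state is a smooth, full-rank function of a finite window and different states predict different futures. The difficulty is that the hypotheses and the conclusion have different regularity. Predictions are only measurable in the state, and the two models make the same prediction only at almost every window. The conclusion is a smooth identity at every window.

The existing proof bridges this gap by inverting the predictions. It embeds both state spaces in $[0,1]^{\mathbb N}$ and applies the Lusin–Souslin theorem (Kechris, 1995) to obtain a Borel bijection between sets of full probability. It then finds a smooth version of this bijection in each chart and glues the versions together.

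We instead compare the *fibers*, or level sets, of the two recovery maps. Deciding whether two windows have the same state requires the predictions to be injective, but it does not require a measurable inverse. Once the fibers agree everywhere, the map between the state spaces is determined pointwise.

We make two contributions. First, we give a short approximation argument, *fiber matching*, that extends agreement of fibers across a null set. Second, we use it to prove the theorem of Shen et al. (2026) with unchanged hypotheses and conclusion, without descriptive set theory, smoothing, or gluing. Appendix A contains the entire proof and assumes none of their lemmas.

## 2 Related Work

**Identifiability of latent states.** Hu and Schennach (2008) identify latent variables through spectral decompositions of integral operators. Li et al. (2025) apply this approach to hierarchical time series, assuming injective operators and bounded continuous densities. Chen et al. (2024) study states that can be recovered from a finite context. The theorem proved here is due to Shen et al. (2026), whose proof is the only earlier one we know. We retain their two conditional independence arguments and their use of submersion coordinates, and we replace the passage from equal predictions to a diffeomorphism.

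**Predictive states and sufficiency.** Grouping observations by the distributions they induce is a classical idea. It underlies minimal sufficiency (Lehmann and Scheffé, 1950) and the uniqueness of causal states (Shalizi and Crutchfield, 2001). Recently, Wang and Dai (2026) obtained uniqueness of minimal predictive representations up to an almost-sure measurable relabeling. Wieck-Sosa and Shalizi (2026) identify predictive states under compactness and analyticity assumptions. We borrow the grouping idea, but we need a smooth, everywhere valid conclusion from predictions that are merely Borel.

**Smooth quotients.** Surjective submersions with identical fibers differ by a diffeomorphism (Lee, 2013, Theorems 4.30 and 4.31). The closing lines of our proof reproduce this standard argument. Fiber matching supplies its hypothesis, which the probabilistic assumptions give only outside a null set.

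## 3 Preliminaries

**True model.** Fix an integer $L\ge1$. The video chunks $\mathbf x_t\in\mathbb R^{d_x}$, $t\in\mathbb Z$, are driven by a first-order Markov process of states $\mathbf s_t$. Given the whole state path, the chunks are independent, and the law of $\mathbf x_t$ involves only $\mathbf s_{t:t-L}=(\mathbf s_t,\ldots,\mathbf s_{t-L})$. We call $\mathbf x_{t:t-L}$ the *recovery window* and $\mathbf x_{t+2L:t+L}$ the *predictive window*. They take values in open sets $\mathcal U,\mathcal Y\subseteq\mathbb R^d$, where $d=(L+1)d_x$.

**Estimated model.** We use the idealized generator of Shen et al. (2026, Section 5 and Appendix A), which denoises one chunk at a time ($W=1$). Every chunk receives noise independent of the past, and it is a measurable function of that noise and of a velocity computed by the backbone. The prediction heads estimate the backbone's features and velocities for the chunks of the predictive window. Their inputs are the noise of those chunks and the estimated state $\widehat{\mathbf s}_t=\widehat{\mathbf m}(\mathbf x_{t:t-L})$.

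Two nonnegative population losses compare the heads with the backbone under the same noise: a feature loss $\mathcal L_{\rm feat}$ and the mean squared velocity error $\mathcal L_{\rm vel}$. For parameters $\vartheta$, *exact alignment*, written $S_0(\vartheta)=1$, means that both losses vanish. The two models are *observationally equivalent* if they give the chunk process the same law.

**Two facts from calculus.** "Null" and "almost everywhere" (a.e.) refer to Lebesgue measure. Let $F:\mathcal U\to\mathbb R^d$ be $C^3$.

- *Inverse function theorem.* If $DF(\mathbf u)$ is invertible, then $F$ restricts to a $C^3$ diffeomorphism between open neighborhoods of $\mathbf u$ and $F(\mathbf u)$ (Abraham et al., 1988, Section 2.5).
- *Preservation of null sets.* If $N\subseteq\mathcal U$ is null, then so is $F(N)$. Indeed, countably many closed cubes inside $\mathcal U$ cover it, and $F$ is Lipschitz on each (see also Rudin, 1987, Lemma 7.25).

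## 4 Fiber Matching

Let $f$ and $g$ be the two recovery maps, in either order. Comparing predictions will give a null set $N$ such that

$$
f(\mathbf u)=f(\mathbf v)\ \Longrightarrow\ g(\mathbf u)=g(\mathbf v)
\qquad\text{for all }\mathbf u,\mathbf v\in\mathcal U\setminus N. \tag{1}
$$

Our task is to remove $N$. Perturbing $\mathbf u$ and $\mathbf v$ separately would avoid $N$ but could break the equality $f(\mathbf u)=f(\mathbf v)$. We therefore move them together. Around each point, we complete $f$ to a coordinate system, chosen so that $\mathbf u$ and $\mathbf v$ receive the same coordinates. A nearby coordinate value then specifies two windows, one near $\mathbf u$ and one near $\mathbf v$, that lie in one fiber of $f$. For almost every such value both windows avoid $N$, so (1) applies to them and passes to the limit. Lemma 2 carries this out.

## 5 Theoretical Guarantee

The following is Theorem 1 of Shen et al. (2026). We keep their names for the three conditions.

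**Theorem 1 (Block-wise identifiability).** *Consider the two models of Section 3, with state spaces $\mathcal S,\widehat{\mathcal S}\subseteq\mathbb R^n$ that are products of open intervals. Assume that the models are time homogeneous and observationally equivalent, and that $S_0(\vartheta)=1$. Assume the following for $(\mathbf m,p,\mathcal S)$ in the true model, and likewise for $(\widehat{\mathbf m},\widehat p,\widehat{\mathcal S})$ in the estimated model.*

1. *(Smooth and positive density) The states have strictly positive marginal and transition densities. At some time $t_0$, the recovery window has a Lebesgue density that is positive a.e. on $\mathcal U$. Given $\mathbf s_t=\mathbf s\in\mathcal S$, the predictive window has a Lebesgue density $p(\mathbf y\mid\mathbf s)$, Borel in $(\mathbf y,\mathbf s)$.*
2. *(Smooth finite-context recovery) For each $t$, $\mathbf s_t=\mathbf m(\mathbf x_{t:t-L})$ almost surely, where $\mathbf m:\mathcal U\to\mathcal S$ is a $C^3$ surjection whose Jacobian has rank $n$ everywhere.*
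3. *(Predictive density separation) Whenever $\mathbf s\ne\mathbf s'$, the marginal law of the predictive window gives positive probability to $\{\mathbf y\in\mathcal Y:p(\mathbf y\mid\mathbf s)\ne p(\mathbf y\mid\mathbf s')\}$.*

*Then $\mathbf m=\varphi\circ\widehat{\mathbf m}$ on all of $\mathcal U$ for a fixed $C^3$ diffeomorphism $\varphi:\widehat{\mathcal S}\to\mathcal S$. With probability one, $\mathbf s_t=\varphi(\widehat{\mathbf s}_t)$ for all $t$ simultaneously.*

**Discussion on assumptions.** Conditions 1 and 3 yield (1), and the rank assumption in condition 2 provides the coordinates for fiber matching. We do not assume that the predictive densities are continuous or that the fibers are connected. The proof never uses the product form of the state spaces or the positivity of the state and transition densities. It remains valid with $C^r$ in place of $C^3$ for any integer $r\ge1$.

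## 6 Comparison

**Proof steps.** Table 1 lists the steps of the two proofs. The deepest ingredient of the earlier proof, the Lusin–Souslin theorem, disappears together with the Borel maps built from it. No new tool takes its place, since the earlier proof also uses Fubini's theorem, local coordinates, and preservation of null sets.

*Table 1: The two proofs of Theorem 1.*

| Step | Shen et al. (2026) | This paper |
|---|---|---|
| Predict through the state | Markov property and exact alignment | The same |
| Compare predictions | Encode both families of laws as Borel injections into $[0,1]^{\mathbb N}$ | Equate two joint densities and apply Fubini's theorem |
| Invert predictions | Apply Lusin–Souslin, restrict to the common range, and extend the Borel inverses | Not needed |
| Remove the null set | Apply Fubini's theorem in a chart, then continuity in each of two variables | Take one limit |
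| Define $\varphi$ | Build local maps and reconcile them on overlaps | Set $\varphi(\widehat{\mathbf m}(\mathbf u))=\mathbf m(\mathbf u)$ |

**What the limit requires.** Two examples on $\mathbb R^2$ show that continuity alone cannot remove $N$ from (1). First, the rank assumption matters. The map $f(w_1,w_2)=(w_1,w_1w_2)$ is injective off the null line $\{w_1=0\}$ and constant on it. With $g$ the identity, the implication holds off this line and fails on it.

Second, it is not enough for the complement of $N$ to be dense. The projection $f(w_1,w_2)=w_1$ is injective on the dense set $\{(a+b\sqrt2,b):a,b\in\mathbb Q\}$. With $g(w_1,w_2)=w_2$, the implication holds on this set and fails on the plane.

## 7 Conclusion

We proved block-wise identifiability for Prospective Forcing by comparing the fibers of the recovery maps. Predictions identify these fibers outside a null set, and one limit identifies them everywhere. **Limitations.** The setting is that of the original theorem: a single-chunk window, exact alignment, and exact equality of the observed laws. The argument gives no error bound when these equalities hold only approximately.

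## A Proof of Theorem 1

Lemma 1 writes out the conditional independence arguments of Shen et al. (2026) as an identity of densities. Lemma 2 is the fiber matching step. Throughout, $t=t_0$, $U=\mathbf x_{t:t-L}$, and $Y=\mathbf x_{t+2L:t+L}$. By observational equivalence, $(U,Y)$ has the same law in both models. Let $\rho$ be the density of $U$.

**Lemma 1 (Equal predictions).** *Under the hypotheses of Theorem 1, there is a null set $N\subseteq\mathcal U$ such that, for each $\mathbf u\in\mathcal U\setminus N$,*

$$
p(\,\cdot\mid\mathbf m(\mathbf u))=\widehat p(\,\cdot\mid\widehat{\mathbf m}(\mathbf u))\quad\text{a.e. on }\mathcal Y.
$$

*Proof.* Fix Borel sets $A\subseteq\mathcal U$ and $B\subseteq\mathcal Y$. In the true model, let $\xi$ and $\eta$ be the probabilities of $\{U\in A\}$ and $\{Y\in B\}$ given the whole state path. Then $\xi$ involves only states at times $\le t$, and $\eta$ only states at times $\ge t$. The two windows share no chunk. Conditional independence of the chunks, the Markov property, and the tower property therefore give, in that order,

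$$
\mathbb P(U\in A,\,Y\in B)=\mathbb E[\xi\eta]
=\mathbb E\big[\xi\,\mathbb E[\eta\mid\mathbf s_t]\big]
=\mathbb E\big[\mathbf 1_A(U)\,\mathbb P(Y\in B\mid\mathbf s_t)\big].
$$

Since $\mathbf s_t=\mathbf m(U)$, the pair $(U,Y)$ has density $\rho(\mathbf u)\,p(\mathbf y\mid\mathbf m(\mathbf u))$.

In the estimated model, $\mathcal L_{\rm vel}=0$, so the heads reproduce the backbone's velocities almost surely. Thus $Y$ is almost surely a measurable function of $\widehat{\mathbf s}_t=\widehat{\mathbf m}(U)$ and of noise independent of $U$. Integrating out the noise shows that $\mathbb P(Y\in B\mid U)$ is a measurable function of $\widehat{\mathbf s}_t$, so it equals $\mathbb P(Y\in B\mid\widehat{\mathbf s}_t)$. Hence $(U,Y)$ also has density $\rho(\mathbf u)\,\widehat p(\mathbf y\mid\widehat{\mathbf m}(\mathbf u))$.

Two densities of the same law agree a.e. Cancel $\rho$, which is positive a.e., and apply Fubini's theorem. ∎

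**Lemma 2 (Fiber matching).** *Let $\mathcal S_1,\mathcal S_2\subseteq\mathbb R^n$ be open, and let $f:\mathcal U\to\mathcal S_1$ and $g:\mathcal U\to\mathcal S_2$ be $C^3$, with $f$ surjective and $Df$ of rank $n$ everywhere. If (1) holds for a null set $N\subseteq\mathcal U$, then $g=\varphi\circ f$ on all of $\mathcal U$ for a $C^3$ map $\varphi:\mathcal S_1\to\mathcal S_2$.*

*Proof.* For $\mathbf u\in\mathcal U$, choose a $(d-n)\times d$ matrix $R_{\mathbf u}$, empty if $d=n$, whose rows complete those of $Df(\mathbf u)$ to a basis. Define $F_{\mathbf u}:\mathcal U\to\mathbb R^d$ by

$$
F_{\mathbf u}(\mathbf w)=\big(f(\mathbf w),\,R_{\mathbf u}(\mathbf w-\mathbf u)\big).
$$

The inverse function theorem gives a $C^3$ local inverse $\kappa_{\mathbf u}$, defined near $(f(\mathbf u),0)$, with

$$
\kappa_{\mathbf u}(f(\mathbf u),0)=\mathbf u,
\qquad f(\kappa_{\mathbf u}(a,b))=a. \tag{2}
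$$

Take any $\mathbf u,\mathbf v\in\mathcal U$ with $f(\mathbf u)=f(\mathbf v)$. Both $\kappa_{\mathbf u}$ and $\kappa_{\mathbf v}$ are defined on some ball around $(f(\mathbf u),0)$. The set $F_{\mathbf u}(N)\cup F_{\mathbf v}(N)$ is null, so this ball contains a sequence $z_j\to(f(\mathbf u),0)$ that avoids it. The points $\kappa_{\mathbf u}(z_j)$ and $\kappa_{\mathbf v}(z_j)$ then lie outside $N$, and by (2) they have the same image under $f$. So (1) gives

$$
g(\kappa_{\mathbf u}(z_j))=g(\kappa_{\mathbf v}(z_j)).
$$

Letting $j\to\infty$ yields $g(\mathbf u)=g(\mathbf v)$.

As $f$ is surjective, $\varphi(f(\mathbf u)):=g(\mathbf u)$ now defines a map on all of $\mathcal S_1$. By (2), $\varphi(a)=g(\kappa_{\mathbf u}(a,0))$ for $a$ near $f(\mathbf u)$, so $\varphi$ is $C^3$. ∎

*Proof of Theorem 1.* The marginal law of the predictive window is a mixture of Lebesgue densities, so the sets in condition 3 are not null. In either model, therefore, two states are equal exactly when their predictive densities agree a.e. By Lemma 1,

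$$
\mathbf m(\mathbf u)=\mathbf m(\mathbf v)
\iff
\widehat{\mathbf m}(\mathbf u)=\widehat{\mathbf m}(\mathbf v)
\qquad\text{for all }\mathbf u,\mathbf v\in\mathcal U\setminus N.
$$

Lemma 2, applied in both directions, gives $C^3$ maps $\varphi:\widehat{\mathcal S}\to\mathcal S$ and $\psi:\mathcal S\to\widehat{\mathcal S}$ with $\mathbf m=\varphi\circ\widehat{\mathbf m}$ and $\widehat{\mathbf m}=\psi\circ\mathbf m$ on $\mathcal U$. Since $\mathbf m$ and $\widehat{\mathbf m}$ are surjective, $\varphi$ and $\psi$ are mutually inverse. Thus $\varphi$ is a $C^3$ diffeomorphism.

Finally, condition 2 gives $\mathbf s_k=\mathbf m(\mathbf x_{k:k-L})=\varphi(\widehat{\mathbf s}_k)$ almost surely for each time $k$. There are countably many times, so these identities hold together with probability one. ∎
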